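\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\X}{\bb{X}}\newcommand{\Z}{\bb{Z}}\newcommand{\R}{\bb{R}}
\newcommand{\G}{\bb{G}}\newcommand{\V}{\bb{V}}\newcommand{\I}{\bb{I}}
\newcommand{\K}{\bb{K}}\newcommand{\M}{\bb{M}}\newcommand{\N}{\bb{N}}
\newcommand{\D}{\bb{D}}\newcommand{\y}{\bb{y}}\newcommand{\e}{\bb{e}}
\newcommand{\vv}{\bb{v}}\newcommand{\w}{\bb{w}}
\newcommand{\MU}{\boldsymbol{\mu}}\newcommand{\bta}{\boldsymbol{\beta}}
\newcommand{\dl}{\boldsymbol{\delta}}\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\SIG}{\boldsymbol{\Sigma}}\newcommand{\OM}{\boldsymbol{\Omega}}
\newcommand{\PI}{\boldsymbol{\Pi}}\newcommand{\LA}{\boldsymbol{\Lambda}}
\newcommand{\XI}{\boldsymbol{\xi}}\newcommand{\eps}{\boldsymbol{\varepsilon}}
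\newcommand{\E}{\mathrm{E}}\newcommand{\Pp}{\mathrm{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Marginal and Conditional Coverage of Confidence Ellipsoids\\
for Linear Mixed Model Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Kramlinger, Krivobokova and Sperlich asserts that a
chi-square ellipsoid around the predictors of $m$ cluster parameters has
coverage $1-\alpha+O(m^{-1/2})$, conditionally on the random effects.
This theorem is false as stated, and so has no proof at full strength.
In the balanced one-way model we compute the limiting coverage from one exact
identity and find it below $1-\alpha$ for every $\alpha<1/2$. The same identity
refutes the two companion theorems. In an unbalanced design the coverage can
tend to zero. We then give a short proof of a corrected theorem. It keeps the
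centre and shape of the ellipsoid, changes its radius, and attains the
error $O(m^{-1/2})$ under both the conditional and the marginal law, subject to
explicit estimability and non-degeneracy conditions.

\medskip\noindent
\textit{Keywords and phrases.} Simultaneous inference, mixed parameters,
variance components, unbiased loss estimation, small area estimation.
\end{abstract}

\section{Introduction}

A linear mixed model (LMM) describes data from $m$ independent clusters by
\begin{equation}\label{LMM}
\begin{gathered}
\y_i=\X_i\bta+\Z_i\vv_i+\e_i,\qquad i=1,\dots,m,\\
\vv_i\sim\mathcal N_q\{\bb 0,\G(\dl)\},\qquad
\e_i\sim\mathcal N_{n_i}\{\bb 0,\R_i(\dl)\},
\end{gathered}
\end{equation}
where all $\vv_i$ and $\e_i$ are independent, $\bta\in\mathbb R^p$ and
$\dl\in\mathbb R^r$ are unknown, and $p,q,r$ are fixed. The targets are the mixed
parameters $\mu_i=\bb l_i^t\bta+\bb h_i^t\vv_i$. A set for
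$\MU=(\mu_1,\dots,\mu_m)^t$ can be judged under the \emph{marginal} law $\Pp$, or
under the \emph{conditional} law $\Pp(\cdot\,|\vv)$, which holds the cluster
effects fixed.

\citet{KKS}, henceforth KKS, study the quadratic form
$Q=(\hat\MU-\MU)^t\widehat\SIG^{-1}(\hat\MU-\MU)$. Here $\hat\MU$ is the empirical
best linear unbiased predictor (EBLUP), and $\widehat\SIG$ is a matrix version of
the mean squared error estimator of \citet{PR}. Their main result, Theorem~3,
asserts for bounded cluster sizes that
\begin{equation}\label{claim}
\Pp\big(Q<\chi^2_{m,1-\alpha}\,\big|\,\vv\big)=1-\alpha+O(m^{-1/2}).
\end{equation}
Their Theorem~1 is the same statement under the marginal law, and their
Theorem~2 is a conditional variant with a non-central quantile.

Our aim was a simpler proof of \eqref{claim}. No such proof exists, because all
three statements are false, even with $o(1)$ in place of the stated rate. The
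arguments of KKS write $Q$ as a chi-square variable plus a remainder
$O_p(m^{1/2})$, and then neglect the remainder. But the standard deviation of
$\chi^2_m$ is $(2m)^{1/2}$, so such a remainder can change the limiting coverage.
We show that it does. We then prove that \eqref{claim} holds for a broad class of
LMMs once the chi-square quantile is replaced by an explicit data-dependent
critical value. No result of KKS is used.

That plug-in empirical Bayes intervals tend to be too short is well known
\citep{Morris}. For one cluster the effect vanishes as $m$ grows, while in $Q$ it
accumulates over the clusters. The principle of our repair is also known. Taking
the radius from an unbiased estimate of the loss goes back to \citet{Stein} and
\citet{Li}. The closest results are those of \citet{Beran}, who obtains coverage
error $O(m^{-1/2})$ and better for spheres around the James--Stein estimator with
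known variance, and of \citet{BD}, who treat data-driven linear shrinkage by
controlling the loss uniformly in the tuning parameter. Unbiased estimation of
the variance of the error in a loss estimate is due to \citet{Stein}; see also
\citet{BZ}. Our normal approximation uses the integration by parts of \citet{NP},
applied to a leading term plus a remainder in the spirit of \citet{CS}. What we
add are the counterexamples, and a proof of the rate for LMMs with estimated
variance components. Rectangular sets under the marginal law are treated by
\citet{RLS}, and our counterexamples do not concern them.

Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates the
limiting coverage numerically, and Section~\ref{sec:disc} discusses the scope of
the correction. All proofs are in the Appendix.

\section{Confidence Sets and Their Coverage}\label{sec:main}

\subsection*{Simultaneous Sets with Chi-Square Quantiles}

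Symbols without a cluster index are stacked or block diagonal, so that
$\y=\X\bta+\Z\vv+\e\in\mathbb R^n$ and $\MU=\bb L\bta+\bb H\vv$. We write
$\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm, $\Phi$ for the standard normal distribution function, and
$z=\Phi^{-1}(1-\alpha)$.

At a value $\tht$ of the variance components put $\V_i=\R_i+\Z_i\G\Z_i^t$,
$\bb b_i=\V_i^{-1}\Z_i\G\bb h_i$ and $\bb d_i=\bb l_i-\X_i^t\bb b_i$. Define the
matrix $\M=\M(\tht)$ by
\[
(\M\y)_i=\bb b_i^t\y_i+\bb d_i^t\hat\bta,\qquad
\hat\bta=(\X^t\V^{-1}\X)^{-1}\X^t\V^{-1}\y,
\]
and let $\widehat\SIG(\tht)=\K_1+\K_2+2\K_3$, where
\begin{gather*}
\K_1=\diag\big\{\bb h_i^t(\G^{-1}+\Z_i^t\R_i^{-1}\Z_i)^{-1}\bb h_i\big\}_i,\qquad
\K_2=\big\{\bb d_i^t(\X^t\V^{-1}\X)^{-1}\bb d_k\big\}_{i,k},\\
\K_3=\diag\Big[\tr\Big\{\frac{\partial\bb b_i^t}{\partial\tht}\V_i
\frac{\partial\bb b_i}{\partial\tht^t}\overline\V\Big\}\Big]_i .
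\end{gather*}
The matrix $\overline\V$ is the asymptotic covariance of the estimator $\hat\dl$,
which is obtained by restricted maximum likelihood (REML) or by Henderson's
method~III. Then $\hat\MU=\M(\hat\dl)\y$ and $\widehat\SIG=\widehat\SIG(\hat\dl)$.
The hypotheses of KKS are the following.
\begin{itemize}
\item[(A)] $m\to\infty$, and the $n_i$ are bounded.
\item[(B)] The entries of $\X_i$, $\Z_i$, $\G>0$, $\R_i>0$, $\bb d_i$ and the first
derivatives of $\X_i^t\bb b_i$ are bounded, and $\V_i$ is linear in the variance
components.
\item[(C)] $\sum_i\vv_i=O(m^{1/2})$ and
$\sum_i\{\vv_i\vv_i^t-\G(\dl^v)\}=O(m^{1/2})$, where $\dl^v=\E(\hat\dl|\vv)$.
\end{itemize}
Their Theorem~2 concerns the form $Q_v$, in which $\widehat\SIG$ is replaced by an
estimate $\widehat\SIG_v$ of the conditional covariance, and an estimated
non-centrality $\hat\lambda$. Both are recalled in the Appendix.

The counterexamples use the one-way model
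\begin{equation}\label{oneway}
y_{ij}=\beta+v_i+e_{ij},\quad j=1,\dots,n_i,\qquad
\mu_i=\beta+v_i,\qquad \dl=(\sigma_v^2,\sigma_e^2)\in(0,\infty)^2 .
\end{equation}

\begin{thm}\label{thm:false}
Let model \eqref{oneway} hold with $n_i=n_0\ge2$ fixed, and let $\hat\dl$ be given
by REML or Henderson~III. Put
\[
\rho=\frac{\sigma_e^2}{n_0\sigma_v^2},\qquad
\tau^2=1+\rho^2+\frac{(1-\rho)^2}{n_0-1}>1,\qquad
\kappa=\frac{(1+2\rho)^{1/2}}{1+\rho}<1 .
\]
Let $\vv$ satisfy $\sum_iv_i=O(m^{1/2})$ and $\sum_i(v_i^2-\sigma_v^2)=O(m^{1/2})$;
for example, $v_i=(-1)^i\sigma_v$. Then {\rm(A)--(C)} hold, and
\begin{itemize}
\item[\rm(i)] $\Pp(Q<\chi^2_{m,1-\alpha}\,|\,\vv)\to\Phi(z/\tau)$;
\item[\rm(ii)] $\Pp(Q<\chi^2_{m,1-\alpha})\to\Phi(z/\tau)$ under the marginal law;
\item[\rm(iii)] $\Pp\{Q_v<\chi^2_{m,1-\alpha}(\hat\lambda)\,|\,\vv\}\to\Phi(\kappa z/\tau)$.
\end{itemize}
\end{thm}

For $\alpha<1/2$ each limit is below $1-\alpha$. Parts (i), (ii) and (iii) therefore
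contradict Theorems 3, 1 and 2 of KKS, respectively. The limits approach $1/2$ as
$\rho\to\infty$.

The proof shows that, in the balanced model, the critical value
$m+z\tau(2m)^{1/2}$ would give the right limit. In unbalanced designs even the
centring at $m$ can be wrong.

\begin{prop}\label{prop:zero}
In model \eqref{oneway} let $\sigma_e^2=1$, let $m$ be a multiple of $6$, and let
$m/3$ clusters have each of the sizes $1$, $2$ and $3$. For $\omega\in\{-1,1\}$ take
$v_i=\pm(1+\omega/2)^{1/2}$ if $n_i\in\{1,3\}$ and $v_i=\pm(1-\omega)^{1/2}$ if
$n_i=2$, using both signs equally often in each size class. Let $\hat\dl$ be given
by Henderson~III. Then {\rm(A)--(C)} hold, $\dl^v$ does not depend on $\omega$, and
\[
Q/m\to1+\omega/72\quad\text{in conditional probability.}
\]
Hence the probability in \eqref{claim} tends to $0$ for $\omega=1$ and to $1$ for
$\omega=-1$.
\end{prop}

Thus no critical value that depends only on the design and on $\dl^v$ can restore
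\eqref{claim}. We take it from the data instead.

\subsection*{Simultaneous Sets with an Estimated Radius}

From now on $\Pp_*$ is either the marginal or the conditional law, with expectation
$\E_*$ and variance $\Var_*$, and $\R=\R(\dl)$ is the true error covariance. Let
$\Theta\ni\dl$ be a fixed compact box in $\mathbb R^r$ with non-empty interior. The
letters $c,C$ denote positive constants that do not depend on $m$ and may change
from line to line. A matrix function on $\Theta$ is called \emph{regular} if its
partial derivatives of orders $0,\dots,r+1$ are continuous with norm at most $C$.
We assume:
\begin{itemize}
\item[(D1)] The $n_i$ and the entries of $\X_i,\Z_i,\bb l_i,\bb h_i$ are bounded,
$\|\bb h_i\|\ge c$ and $\X^t\X\ge cm\I$. On $\Theta$, the matrices $\G$ and $\R_i$
are affine with eigenvalues in $[c,C]$, and $\overline\V\ge0$ is regular.
\item[(D2)] There is a known matrix $\D$ with $\|\D\|\le C$, $\D\X=\bb L$ and
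$\D\Z=\bb H$.
\item[(D3)] There is an unbiased estimator
$\check\R=\bb S_0+\sum_{j=1}^J(\y^t\bb F_j\y)\bb S_j$ of $\R$. Here $J\geq0$ is fixed,
and $\bb S_j,\bb F_j$ are known symmetric matrices with $\|\bb S_j\|\le C$,
$\|\bb F_j\|\le C/m$, $\bb F_j\X=\bb 0$ and $\bb F_j\Z=\bb 0$.
\end{itemize}
Condition (D1) strengthens (A) and (B) by uniform upper and lower bounds.
Conditions (D2) and (D3) say that $\MU$ and $\R$ remain estimable when $\vv$ is
fixed. If $\mu_i$ is the average of the entries of $\X_i\bta+\Z_i\vv_i$, then $\D\y$
can be the vector of cluster means. If $\R$ is known, as in the Fay--Herriot model,
take $J=0$. If $\R=\sigma_e^2\I$ and $n-\operatorname{rank}(\X,\Z)\ge cm$, estimate
$\sigma_e^2$ by the residual mean square from regressing $\y$ on $(\X,\Z)$.

Define the following functions of $\tht$, which involve no unknown quantity:
\[
\OM=\widehat\SIG(\tht)^{-1},\quad \N=\M-\D,\quad
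\bb B=\M^t\OM\M-\N^t\OM\N,\quad
\bb A=\bb B-\sum_{j=1}^J\tr(\bb B\bb S_j)\bb F_j .
\]
The loss, its estimate and their difference are
\begin{gather*}
Q(\tht)=(\M\y-\MU)^t\OM(\M\y-\MU),\qquad
\widehat Q(\tht)=\y^t\N^t\OM\N\y+\tr(\bb B\check\R),\\
U(\tht)=Q(\tht)-\widehat Q(\tht),
\end{gather*}
so that $Q=Q(\hat\dl)$. For a symmetric $n\times n$ matrix $\bb S$ put
\[
\bb T_{\bb S}=\N^t\OM\D\bb S\D^t\OM\N,\qquad
\Psi(\tht,\bb S)=4\y^t\bb T_{\bb S}\y-4\tr(\bb T_{\bb S}\bb S)+2\tr\{(\bb A\bb S)^2\}.
\]

\begin{lemma}\label{lem:unbiased}
Under {\rm(D1)--(D3)}, for every $\tht\in\Theta$ and with
$\boldsymbol\eta=\N\Z\vv$,
\begin{equation}\label{U}
U(\tht)=2\boldsymbol\eta^t\OM\D\e+\e^t\bb A\e-\tr(\bb A\R).
\end{equation}
Moreover, $\E_*U(\tht)=0$ and $\Var_*U(\tht)=\E_*\Psi(\tht,\R)$, and
$\Var\{U(\tht)|\vv\}\ge c\|\boldsymbol\eta\|^2$.
\end{lemma}

The lemma suggests the critical value
\[
\hat c_\alpha=\widehat Q(\hat\dl)+z\hat\sigma,\qquad
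\hat\sigma=\max\{\Psi(\hat\dl,\check\R),0\}^{1/2}.
\]
Two further conditions refer to the law $\Pp_*$ under consideration.
\begin{itemize}
\item[(D4)] $\E_*\|\vv\|^2\le Cm$, and $\Var_*U(\tht)\ge cm$ for all $\tht\in\Theta$.
\item[(D5)] One of the following holds.
\begin{itemize}
\item[(a)] $\hat\dl$ is the point of $\Theta$ nearest to
$(\y^t\bb C_j\y+c_j)_{j\le r}$, for non-random numbers $c_j$ and non-random symmetric
matrices $\bb C_j$ with $\bb C_j\X=\bb 0$ and $\|\bb C_j\|\le C/m$.
\item[(b)] $\hat\dl$ maximizes the restricted log-likelihood $\ell$ over $\Theta$,
and for some $\tht_*\in\Theta$
\begin{equation}\label{sep}
\E_*\{\ell(\tht_*)-\ell(\tht)\}\ge cm\|\tht-\tht_*\|^2-C,\qquad \tht\in\Theta .
\end{equation}
\end{itemize}
\end{itemize}

\begin{thm}\label{thm:true}
Let model \eqref{LMM} hold, and let $\Pp_*$ be the marginal or the conditional law.
Under {\rm(D1)--(D5)}, for every $\alpha\in(0,1)$,
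\[
\Pp_*\Big\{\big\|\widehat\SIG^{-1/2}(\hat\MU-\MU)\big\|^2\le\hat c_\alpha\Big\}
=1-\alpha+O(m^{-1/2}).
\]
The implied constant depends only on $\alpha,p,q,r,J,\Theta$ and the constants in
the conditions.
\end{thm}

The proof is short because $U(\tht)$ has mean zero at \emph{every} $\tht$. Its
gradient is then of order $m^{1/2}$, whereas that of $Q(\tht)$ is of order $m$.
Inserting $\hat\dl$ changes $U$ by only $O_p(1)$. Neither a bias expansion of
$\widehat\SIG$ nor a stochastic expansion of $\hat\dl$ is needed.

We now explain when (D4) and (D5) hold. Case (a) is the form of Henderson~III,
projected onto $\Theta$. Consider the nested error model
$y_{ij}=\bb x_{ij}^t\bta+v_i+e_{ij}$ with $n-\operatorname{rank}(\X,\Z)\ge cm$. There
$\hat\sigma_e^2$ is the residual mean square above, and
\begin{equation}\label{H3}
\hat\sigma_v^2=\frac{\y^t\bb P_0\y-(n-p)\hat\sigma_e^2}{\tr(\Z^t\bb P_0\Z)},\qquad
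\bb P_0=\I-\X(\X^t\X)^{-1}\X^t .
\end{equation}
The denominator is at least $n-p\max_in_i$, which gives the norm bound in (a).

By Lemma~\ref{lem:unbiased}, the variance bound in (D4) holds conditionally whenever
the bias $\boldsymbol\eta$ has $\|\boldsymbol\eta\|^2\ge cm$. In the nested error
model with $\mu_i=\bar{\bb x}_i^t\bta+v_i$, we have
$\eta_i=-(1-\gamma_i)(v_i-\bar{\bb x}_i^t\bb a)$ for some $\bb a\in\mathbb R^p$, where
$\gamma_i=\sigma_v^2/(\sigma_v^2+\sigma_e^2/n_i)$ is evaluated at $\tht$. So it
suffices that $\min_{\bb a}\sum_i(v_i-\bar{\bb x}_i^t\bb a)^2\ge cm$. In particular,
Theorem~\ref{thm:true} with case (a) covers the designs and effects of both
counterexamples. For general LMMs with Gaussian effects, identifiability of $\dl$ is
enough.

\begin{prop}\label{prop:cond}
Assume {\rm(D1)--(D3)} and $\|\V(\tht)-\V(\dl)\|_F^2\ge cm\|\tht-\dl\|^2$ on $\Theta$.
Then {\rm(D4)} and \eqref{sep} hold under the marginal law for large $m$. For every
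$\epsilon>0$ and large $m$ they also hold under the conditional law, with constants
depending on $\epsilon$, for all $\vv$ in a set of probability at least $1-\epsilon$.
\end{prop}

\subsection*{Multiple Testing}

Let $\bb C$ have orthonormal rows, and consider $H_0:\bb C(\MU-\MU_0)=\bb 0$. Replace
$\OM$ throughout by $\bb C^t\{\bb C\widehat\SIG(\tht)\bb C^t\}^{-1}\bb C$. Under $H_0$
the loss $Q(\hat\dl)$ can be computed by substituting $\MU_0$ for $\MU$. The proof of
Theorem~\ref{thm:true} uses only symmetry and regularity of $\OM$, and both are
preserved. Hence, if (D4) holds for the new $\OM$, rejecting when
$Q(\hat\dl)>\hat c_\alpha$ has null probability $\alpha+O(m^{-1/2})$.

\section{Numerical Examples}\label{sec:num}

Take $\alpha=0.05$, $n_0=2$ and $(\sigma_v^2,\sigma_e^2)=(1,2)$. Then $\tau^2=2$, and
the limits in Theorem~\ref{thm:false} are $0.878$ in (i) and (ii), and $0.843$ in
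(iii).

Table~\ref{tab} gives the limit in (i) for the settings that KKS simulated with
$m=50$, next to the coverage reported in their Table~1 for the marginal set with
REML. We ran no new simulations. Their design includes a covariate and $m$ is
moderate, so the comparison is only qualitative. In these settings the limiting
deficit is one or two percentage points, which is easily mistaken for a
finite-sample effect.

\begin{table}[ht]
\centering
\caption{Conditional coverage of the nominal 95\% chi-square ellipsoid.}\label{tab}
\medskip
\begin{tabular}{crccc}
\hline
$(\sigma_v^2,\sigma_e^2)$&$n_0$&$\tau^2$&Limit $\Phi(z/\tau)$&KKS, $m=50$\\
\hline
$(0.8,0.4)$&5&1.21&0.932&0.921\\
&10&1.10&0.941&0.938\\
$(0.6,0.6)$&5&1.20&0.933&0.919\\
&10&1.10&0.942&0.938\\
$(0.4,0.8)$&5&1.25&0.929&0.900\\
&10&1.11&0.941&0.936\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

With bounded cluster sizes, estimating the variance components perturbs $Q$ on the
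scale of its own standard deviation. Chi-square quantiles then fail already in the
balanced one-way model. The proposal of KKS to use the marginal matrix
$\widehat\SIG$ for conditional inference can still be carried out, without
resampling and at the rate they state, if the radius is estimated.

Theorem~\ref{thm:true} is a replacement for their theorem, and its hypotheses differ
from theirs. It does not require (C). It does require that $\MU$ and $\R$ be
estimable for fixed $\vv$, that the variance of $U$ not degenerate, and that
$\hat\dl$ be confined to a compact set; for REML it also requires \eqref{sep}. For
instance, (D2) excludes the target $\mu_i=v_i$ in a model with an intercept. We make
no claim for such targets, for growing cluster sizes, or for non-Gaussian errors.

\appendix
\section*{Appendix}

\subsection*{Two Auxiliary Results}

The first lemma is a finite-dimensional case of the argument of \citet{NP}, with a
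remainder added.

\begin{lemma}\label{lem:stein}
Let $\XI$ be a standard normal vector, and let
$W=\XI^t\LA\XI-\tr\LA+\bb a^t\XI$ with $\LA$ symmetric and
$\Var W=2\tr(\LA^2)+\|\bb a\|^2=1$. Let $\Delta$ be a locally Lipschitz function of
$\XI$ whose gradient grows at most polynomially. Then
\[
\sup_x|\Pp(W+\Delta\le x)-\Phi(x)|\le3\|\LA\|+\E|\Delta|+(\E\|\nabla\Delta\|^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The equation $f'(t)-tf(t)=1\{t\le x\}-\Phi(x)$ has a continuous solution that is
continuously differentiable off $x$ and satisfies $|f|\le1$ and $|f'|\le1$
\citep[Lemmas 2.2 and 2.3]{CGS}. At $x$, read $f'$ as the left derivative. Put
$T=W+\Delta$ and $\bb u=\LA\XI+\bb a$, so that
$W=\XI^t\bb u-\operatorname{div}\bb u$. Since $\nabla T=\bb 0$ almost everywhere on
$\{T=x\}$, the chain rule applies to $f(T)$. Gaussian integration by parts gives
$\E\{Wf(T)\}=\E\{f'(T)\bb u^t\nabla T\}$, and hence
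\[
\Pp(T\le x)-\Phi(x)
=\E\{f'(T)(1-\bb u^t\nabla W-\bb u^t\nabla\Delta)\}-\E\{\Delta f(T)\}.
\]
Now $\bb u^t\nabla W=2\XI^t\LA^2\XI+3\bb a^t\LA\XI+\|\bb a\|^2$ has mean $1$ and
variance $8\tr(\LA^4)+9\|\LA\bb a\|^2\le9\|\LA\|^2$. Also $\E\|\bb u\|^2\le1$. The
Cauchy--Schwarz inequality completes the proof.
\end{proof}

Put $\w=(\vv^t,\e^t)^t$. Under (D1) and $\E_*\|\vv\|^2\le Cm$, either law can be
represented as
\begin{equation}\label{rep}
\w=\w_0+\boldsymbol\Gamma\XI,\qquad \|\w_0\|\le Cm^{1/2},\qquad
\|\boldsymbol\Gamma\|\le C,
\end{equation}
with $\XI$ standard normal of dimension at most $Cm$.

\begin{lemma}\label{lem:sup}
Assume \eqref{rep}. Consider a fixed number of functions
$f_j(\tht)=\w^t\bb W_j(\tht)\w-\E_*\{\w^t\bb W_j(\tht)\w\}$ with $\bb W_j$ regular,
and put
\[
Y=1+m^{-1/2}\sum_j\sup_{\tht\in\Theta}\big\{|f_j(\tht)|+\|\nabla_{\tht}f_j(\tht)\|\big\}.
\]
Then $\E_*Y^4\le C$. As a function of $\XI$, $Y$ is locally Lipschitz with
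$\|\nabla Y\|\le C(1+m^{-1/2}\|\XI\|)$ almost everywhere.
\end{lemma}

\begin{proof}
Every $\tht$-derivative of $f_j$ of order $0,\dots,r+1$ has the form
$\XI^t\LA\XI-\tr\LA+\bb a^t\XI$, with $\LA$ symmetric, $\|\LA\|\le C$ and
$\|\bb a\|\le Cm^{1/2}$. After diagonalizing $\LA$, this is a sum of independent
centred terms, and its fourth moment is at most
$C\{\tr(\LA^2)+\|\bb a\|^2\}^2\le Cm^2$. The fundamental theorem of calculus, applied
in each coordinate in turn, gives
\[
\sup_\Theta|g|\le C\sum_{\iota\in\{0,1\}^r}\int_\Theta|\partial^\iota g|
\qquad\text{for } g\in C^r(\Theta).
\]
Apply this to $f_j$ and its first derivatives. Minkowski's inequality then gives
$\E_*Y^4\le C$. The $\XI$-gradients $2\LA\XI+\bb a$ are bounded by
$C(\|\XI\|+m^{1/2})$ uniformly in $\tht$, and taking norms and suprema preserves such
local Lipschitz bounds.
\end{proof}

\subsection*{Proofs}

\subsubsection*{Proof and Definitions for Theorem \ref{thm:false}}

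\begin{proof}
Let $k=m-1$, $s=\sigma_e^2/n_0$ and $\PI=\I-\bb 1\bb 1^t/m$. The vector of cluster
means is $\bar\y=\MU+\eps$ with $\eps\sim\mathcal N(\bb 0,s\I)$. Put
\[
a_0=\frac{\|\PI\vv\|^2}{k},\quad a_1=\frac{\|\PI\eps\|^2}{k},\quad
a_2=\frac{\vv^t\PI\eps}{k},\quad \hat t=\frac{\|\PI\bar\y\|^2}{k},\quad
\hat s=\frac{\sum_{i,j}(y_{ij}-\bar y_i)^2}{n_0\nu},
\]
where $\nu=m(n_0-1)$. Then $\hat t=a_0+a_1+2a_2$. Given $\vv$, choose an orthonormal
basis of the range of $\PI$ whose first vector points along $\PI\vv$. In this basis
\begin{equation}\label{basis}
a_1=\frac sk\sum_{j=1}^k\xi_j^2,\qquad a_2=\Big(\frac{sa_0}{k}\Big)^{1/2}\xi_1,\qquad
\hat s\sim\frac s\nu\chi^2_\nu,
\end{equation}
where the $\xi_j$ are standard normal and independent of each other and of $\hat s$.

\emph{The hypotheses.} Conditions (A) and (B) are immediate. Henderson~III gives
$\hat\dl=(\hat t-\hat s,n_0\hat s)$. As a function of $s$ and
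$t=\sigma_v^2+s\ge s$, the restricted log-likelihood is, up to a constant,
\[
-\tfrac k2(\log t+\hat t/t)-\tfrac\nu2(\log s+\hat s/s).
\]
So REML gives the same estimate if $\hat t>\hat s$. Otherwise it gives
$\hat\sigma_v^2=0$ and $\hat\sigma_e^2/n_0\in[\hat t,\hat s]$. The two estimates thus
differ by at most $C\max(\hat s-\hat t,0)\le C|\hat t-\hat s-a_0|$. By \eqref{basis},
$\hat t-\hat s$ has conditional mean $a_0$ and variance $O(m^{-1})$. Hence
$\dl^v=(a_0,\sigma_e^2)+O(m^{-1/2})$ for both methods. The assumptions on $\vv$ give
$a_0=\sigma_v^2+O(m^{-1/2})$, and (C) follows.

\emph{Part} (i). We use only that $a_0\to\sigma_v^2$. With probability tending to
one, $\hat t>\hat s$, and we work on this event. Put $\hat\gamma=1-\hat s/\hat t$,
which tends to $\gamma=1/(1+\rho)$ in probability. The prediction error is
$\bb g=\hat\MU-\MU=\eps-(1-\hat\gamma)\PI\bar\y$. Since $(1-\hat\gamma)\hat t=\hat s$,
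\[
\|\PI\bb g\|^2/k=a_1-2(1-\hat\gamma)(a_1+a_2)+(1-\hat\gamma)\hat s .
\]
For $Q_0=\|\PI\bb g\|^2/(\hat\gamma\hat s)$ this is the exact identity
\begin{equation}\label{identity}
\frac{Q_0-k}{k}
=\frac{(2\hat\gamma-1)(a_1-\hat s)-2(1-\hat\gamma)a_2}{\hat\gamma\hat s}.
\end{equation}
By \eqref{basis}, $k^{1/2}(a_1-\hat s)/s$ and $k^{1/2}a_2/s$ converge jointly to
centred normal variables with variances $2n_0/(n_0-1)$ and $1/\rho$. The limits are
independent, because $\xi_1$ contributes only $O_p(k^{-1})$ to $a_1$. We have
$(2\gamma-1)/\gamma=1-\rho$ and $(1-\gamma)/\gamma=\rho$. So \eqref{identity} and
Slutsky's lemma give
\begin{equation}\label{clt}
\frac{Q_0-k}{(2k)^{1/2}}\xrightarrow{d}
\mathcal N\Big\{0,\frac{(1-\rho)^2n_0}{n_0-1}+2\rho\Big\}=\mathcal N(0,\tau^2).
\end{equation}

At $\hat\dl$ we have $\K_1=\hat\gamma\hat s\I$ and
$\K_2=(1-\hat\gamma)\hat s(\I-\PI)$, while $\overline\V$ and $\K_3$ have norm
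$O_p(m^{-1})$. Therefore $\widehat\SIG^{-1}$ differs from
$\PI/(\hat\gamma\hat s)+(\I-\PI)/\hat s$ by $O_p(m^{-1})$ in norm. Since
$\|\bb g\|^2=O_p(m)$ and $\|(\I-\PI)\bb g\|^2=\|(\I-\PI)\eps\|^2=O_p(1)$, we get
$Q=Q_0+O_p(1)$. Now (i) follows from \eqref{clt} and
$\chi^2_{m,1-\alpha}=m+\{z+o(1)\}(2m)^{1/2}$.

\emph{Part} (ii). For independent $v_i\sim\mathcal N(0,\sigma_v^2)$, we have
$a_0\to\sigma_v^2$ almost surely. Integrate (i) by dominated convergence.

\emph{Part} (iii). KKS define
$\widehat\SIG_v=\M\R\M^t+\widehat{\bb L}_3+\widehat{\bb L}_4-\widehat{\bb L}_5$, with
all matrices, including $\R$, evaluated at $\hat\dl$. The last three terms are
second-order corrections, of which we need only the size. The matrices
$\widehat{\bb L}_4$ and $\widehat{\bb L}_5$ are diagonal, with entries linear in
$\overline\V$ and coefficients $O_p(1)$. The matrix $\widehat{\bb L}_3$ is a sum of a
fixed number of products of matrices of norm $O_p(1)$, each multiplied by a scalar.
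That scalar is either $m^{-1}$, or a product of $j+1$ entries of $\overline\V$ and
$j$ entries of $\overline\V^{-1}$ or its derivatives, for some $j\le2$. So all three
corrections have norm $O_p(m^{-1})$. The leading term is
$\M\R\M^t=\hat\gamma^2\hat s\PI+\hat s(\I-\PI)$. As in part (i), it follows that
$Q_v=Q_0/\hat\gamma+O_p(1)$.

Their $\hat\lambda$ is the positive part of
\[
\|\widehat\SIG_v^{-1/2}\bb A_0\y\|^2-\tr(\widehat\SIG_v^{-1}\bb A_0\R\bb A_0^t)
-\|\widehat\SIG_v^{-1/2}\bb A_0\X\hat\bta\|^2,
\]
where
$(\bb A_0\y)_i=(\bb b_i^t\Z_i-\bb h_i^t)(\Z_i^t\Z_i)^{-1}\Z_i^t\y_i+\bb d_i^t\hat\bta$.
In the present model $\bb A_0\y=-(1-\hat\gamma)\PI\bar\y$ and $\bb A_0\X=\bb 0$, so
\[
\hat\lambda=\frac{k(1-\hat\gamma)^2(\hat t-\hat s)}{\hat\gamma^2\hat s}+O_p(1)
=\frac{k(1-\hat\gamma)}{\hat\gamma}+O_p(1).
\]
Thus $m+\hat\lambda=k/\hat\gamma+O_p(1)$, and $\hat\lambda/m\to\rho$ in probability.
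Lemma~\ref{lem:stein} with $\Delta=0$ gives
$\chi^2_{m,1-\alpha}(\lambda)=m+\lambda+\{z+o(1)\}(2m+4\lambda)^{1/2}$, uniformly in
$\lambda\ge0$. The event in (iii) is therefore
\[
(Q_0-k)/(2k)^{1/2}<z\gamma(1+2\rho)^{1/2}+o_p(1)=\kappa z+o_p(1),
\]
and \eqref{clt} completes the proof.
\end{proof}

\subsubsection*{Proof for Proposition \ref{prop:zero}}

\begin{proof}
Here $n=2m$ and $\sum_in_i^2=14m/3$. For both values of $\omega$,
\[
\sum_iv_i=\sum_in_iv_i=0,\qquad \sum_iv_i^2=m,\qquad \sum_in_iv_i^2=2m .
\]
By \eqref{H3}, $\dl^v=(2m/(2m-7/3),1)=(1,1)+O(m^{-1})$, so (A)--(C) hold. Both
components of $\hat\dl$ are quadratic forms in $\Z\vv+\e$ with matrices of norm
$O(m^{-1})$. Their conditional variances are thus $O(m^{-1})$, and $\hat\dl\to(1,1)$.
This and all further limits are in conditional probability.

The weights $\hat\gamma_i=\hat\sigma_v^2/(\hat\sigma_v^2+\hat\sigma_e^2/n_i)$ are
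constant on each size class and tend to $\gamma_i=n_i/(n_i+1)$. The average of the
$\bar y_i$ over each class tends to $\beta$, and hence so does $\hat\beta$. The
prediction errors are
\[
g_i=\hat\gamma_i\bar e_i-(1-\hat\gamma_i)v_i+(1-\hat\gamma_i)(\hat\beta-\beta),
\]
and $(\K_1)_{ii}=\hat\sigma_v^2(1-\hat\gamma_i)$. The law of large numbers in each
class gives $\sum_ig_i=o_p(m)$, $\|\bb g\|^2=O_p(m)$ and
\[
\frac{\bb g^t\K_1^{-1}\bb g}{m}
=\frac1m\sum_i\{\gamma_i+(1-\gamma_i)v_i^2\}+o_p(1)
\to1+\frac\omega3\Big(\frac14-\frac13+\frac18\Big)=1+\frac\omega{72}.
\]
Since $\K_2+2\K_3\ge0$, we have
$0\le\K_1^{-1}-\widehat\SIG^{-1}\le\K_1^{-1}(\K_2+2\K_3)\K_1^{-1}$. Also
$d_i/(\K_1)_{ii}=1/\hat\sigma_v^2$ for all $i$. Hence
\[
0\le\bb g^t\K_1^{-1}\bb g-Q
\le O_p(m^{-1})\Big\{\Big(\sum_ig_i\Big)^2+\|\bb g\|^2\Big\}=o_p(m).
\]
The last assertion follows from $\chi^2_{m,1-\alpha}/m\to1$.
\end{proof}

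\subsubsection*{Proof for Lemma \ref{lem:unbiased}}

\begin{proof}
We first record the consequences of (D1)--(D3) that are used here and below. Sums and
products of regular functions are regular, and so are inverses of bounded norm. The
matrices $m^{-1/2}\X$ and $m^{-1/2}\bb L$ have bounded norm. The matrices $\V$,
$m^{-1}\X^t\V^{-1}\X$ and $\widehat\SIG(\tht)\ge\K_1$ are at least $c\I$. Hence $\M$,
$\widehat\SIG(\tht)$, $\OM$, $\N$, $\bb B$ and $\bb T_{\R}$ are regular, and
$\OM\ge c\I$. As $m^{-1}\tr(\bb B\bb S_j)$ is regular and $\|m\bb F_j\|\le C$, the
matrix $\bb A$ is regular too.

From $\M\X=\bb L=\D\X$ we get $\N\X=\bb 0$, and by (D2), $\D\y=\MU+\D\e$. Therefore
$\N\y=\boldsymbol\eta+\N\e$ and $\M\y-\MU=\boldsymbol\eta+\M\e$. Subtracting the two
quadratic forms gives
\[
U=2\boldsymbol\eta^t\OM\D\e+\e^t\bb B\e-\tr(\bb B\check\R).
\]
By (D3), $\y^t\bb F_j\y=\e^t\bb F_j\e$. So the last two terms equal $\e^t\bb A\e$
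minus a constant, and their sum has mean zero. This proves \eqref{U} and
$\E(U|\vv)=0$.

The linear and the quadratic term in \eqref{U} are conditionally uncorrelated, so
\begin{equation}\label{condvar}
\Var(U|\vv)=4\vv^t\Z^t\bb T_{\R}\Z\vv+2\tr\{(\bb A\R)^2\}=\E\{\Psi(\tht,\R)|\vv\}.
\end{equation}
The marginal statements follow by integrating over $\vv$. Finally,
$C\|\D^t\bb x\|\ge\|\Z^t\D^t\bb x\|=\|\bb H^t\bb x\|\ge c\|\bb x\|$ for all $\bb x$.
Thus
$\Var(U|\vv)\ge4\|\R^{1/2}\D^t\OM\boldsymbol\eta\|^2\ge c\|\boldsymbol\eta\|^2$.
\end{proof}

\subsubsection*{Proof for Theorem \ref{thm:true}}

Let the columns of $\bb O$ be an orthonormal basis of the orthogonal complement of the
columns of $\X$. Up to a constant,
\[
\ell(\tht)=-\tfrac12\log\det(\bb O^t\V\bb O)-\tfrac12\y^t\bb P\y,\qquad
\bb P=\bb O(\bb O^t\V\bb O)^{-1}\bb O^t,
\]
and $\bb P$ is regular.

\begin{proof}
Let $Y$ be the variable of Lemma~\ref{lem:sup} for the centred versions of
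\[
U(\tht),\quad \y^t\bb T_{\R}(\tht)\y,\quad \|\w\|^2,\quad m\y^t\bb F_j\y,
\]
together with $m\y^t\bb C_j\y$ in case (a) of (D5), or $\y^t\bb P(\tht)\y$ in case
(b). The lemma applies by \eqref{U}, and because the matrices acting on $\y$
annihilate $\X$. By (D3),
\begin{equation}\label{Rhat}
\|\check\R-\R\|\le Cm^{-1/2}Y .
\end{equation}
We claim that, for a point $\tht_*\in\Theta$ that is non-random under $\Pp_*$,
\begin{equation}\label{dhat}
d:=\|\hat\dl-\tht_*\|\le Cm^{-1/2}Y .
\end{equation}
In case (a), let $\tht_*$ be the point of $\Theta$ nearest to
$\{\E_*(\y^t\bb C_j\y)+c_j\}_j$, and use that projection onto $\Theta$ does not
increase distances. In case (b), \eqref{sep} gives
$0\le\ell(\hat\dl)-\ell(\tht_*)\le C-cmd^2+m^{1/2}Yd$. Since $Y\ge1$, this implies
\eqref{dhat}.

By the mean value theorem and \eqref{dhat},
\begin{equation}\label{plug}
|U(\hat\dl)-U(\tht_*)|\le m^{1/2}Yd\le CY^2 .
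\end{equation}

Let $\psi(\tht)=\E_*\Psi(\tht,\R)=\Var_*U(\tht)$ and $\sigma_*^2=\psi(\tht_*)\ge cm$.
By regularity, $\|\nabla\psi\|\le Cm$. The event $\mathcal E=\{Y\le m^{1/2}\}$ has
probability $1-O(m^{-2})$ by Markov's inequality. On $\mathcal E$ we have
$\|\w\|^2\le Cm$ and $\|\check\R\|\le C$, and therefore
\begin{align*}
|\Psi(\hat\dl,\check\R)-\sigma_*^2|
&\le|\Psi(\hat\dl,\check\R)-\Psi(\hat\dl,\R)|+|\Psi(\hat\dl,\R)-\psi(\hat\dl)|
+|\psi(\hat\dl)-\psi(\tht_*)|\\
&\le Cm\|\check\R-\R\|+4m^{1/2}Y+Cmd\;\le\;Cm^{1/2}Y,
\end{align*}
by \eqref{Rhat} and \eqref{dhat}. Hence, on $\mathcal E$,
\begin{equation}\label{sd}
|\hat\sigma-\sigma_*|\le|\hat\sigma^2-\sigma_*^2|/\sigma_*\le CY .
\end{equation}

Put $W=U(\tht_*)/\sigma_*$. Since $Q-\hat c_\alpha=U(\hat\dl)-z\hat\sigma$, the bounds
\eqref{plug} and \eqref{sd} show that on $\mathcal E$
\[
|(Q-\hat c_\alpha)/\sigma_*-(W-z)|\le\Delta:=Cm^{-1/2}Y^2 .
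\]
It follows that
\[
\Pp_*(W+\Delta\le z)-\Pp_*(\mathcal E^c)\le\Pp_*(Q\le\hat c_\alpha)
\le\Pp_*(W-\Delta\le z)+\Pp_*(\mathcal E^c).
\]
By \eqref{U} and \eqref{rep}, $W$ has the form required in Lemma~\ref{lem:stein}, with
$\|\LA\|\le Cm^{-1/2}$. By Lemma~\ref{lem:sup} and the Cauchy--Schwarz inequality,
$\E_*\Delta$ and $(\E_*\|\nabla\Delta\|^2)^{1/2}$ are at most $Cm^{-1/2}$. So
Lemma~\ref{lem:stein} shows that both outer terms equal $\Phi(z)+O(m^{-1/2})$.
\end{proof}

\subsubsection*{Proof for Proposition \ref{prop:cond}}

\begin{proof}
Consider first the marginal law. Clearly $\E\|\vv\|^2\le Cm$. Given $\y$, the estimate
$\widehat Q(\tht)$ is constant, and $\MU$ is normal with covariance
$\K_1(\dl)\ge c\I$. Hence
\[
\Var U(\tht)\ge\E\Var\{Q(\tht)|\y\}\ge2\tr[\{\OM(\tht)\K_1(\dl)\}^2]\ge cm .
\]
Next let $\lambda_j$ be the eigenvalues of
$\{\bb O^t\V(\tht)\bb O\}^{-1}\bb O^t\V(\dl)\bb O$, which lie in $[c,C]$. With
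$\bb W=\V(\tht)-\V(\dl)$,
\begin{align*}
\E\{\ell(\dl)-\ell(\tht)\}&=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)
\ge c\sum_j(\lambda_j-1)^2\\
&\ge c\|\bb O^t\bb W\bb O\|_F^2\ge c\big(\|\bb W\|_F^2-2p\|\bb W\|^2\big).
\end{align*}
Write $d=\|\tht-\dl\|$. As $\|\bb W\|\le Cd$, the right side is at least $cmd^2$ for
large $m$. This gives \eqref{sep} with $\tht_*=\dl$.

For the conditional law, apply Lemma~\ref{lem:sup} under $\Pp$ to the forms
$\|\vv\|^2$, $\vv^t\Z^t\bb T_{\R}\Z\vv$ and $\vv^t\Z^t\bb P\Z\vv$. The resulting $Y$
is a function of $\vv$, and $Y\le C_\epsilon$ with probability at least $1-\epsilon$.
For such $\vv$ we have $\|\vv\|^2\le Cm+C_\epsilon m^{1/2}$. By \eqref{condvar},
$\Var\{U(\tht)|\vv\}\ge cm-4C_\epsilon m^{1/2}$ on $\Theta$. Finally,
\[
\E\{\ell(\dl)-\ell(\tht)|\vv\}\ge cmd^2-C_\epsilon m^{1/2}d
\ge\tfrac c2md^2-C_\epsilon^2/(2c).
\]
For large $m$ these bounds are (D4) and \eqref{sep}.
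\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other
applications in high-dimensional inference. \emph{Annals of Statistics},
49:1864--1903. arXiv:1811.04121.

\bibitem[Beran(1995)]{Beran}
Beran, R. (1995). Stein confidence sets and the bootstrap. \emph{Statistica Sinica},
5:109--127.

\bibitem[Beran and D\"umbgen(1998)]{BD}
Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets.
\emph{Annals of Statistics}, 26:1826--1856.

\bibitem[Chen et~al.(2011)]{CGS}
Chen, L.~H.~Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by
Stein's Method}. Springer.

\bibitem[Chen and Shao(2007)]{CS}
Chen, L.~H.~Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics
using a concentration inequality approach. \emph{Bernoulli}, 13:581--599.

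\bibitem[Kramlinger, Krivobokova and Sperlich(2018)]{KKS}
Kramlinger, P., Krivobokova, T., and Sperlich, S. (2018). Marginal and conditional
multiple inference for linear mixed model predictors. arXiv:1812.09250. Theorem and
table numbers refer to the revised version bearing this title.

\bibitem[Li(1989)]{Li}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression.
\emph{Annals of Statistics}, 17:1001--1008.

\bibitem[Morris(1983)]{Morris}
Morris, C.~N. (1983). Parametric empirical Bayes inference: theory and applications.
\emph{Journal of the American Statistical Association}, 78:47--55.

\bibitem[Nourdin and Peccati(2009)]{NP}
Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probability
Theory and Related Fields}, 145:75--118. arXiv:0712.2940.

\bibitem[Prasad and Rao(1990)]{PR}
Prasad, N.~G.~N. and Rao, J.~N.~K. (1990). The estimation of the mean squared error of
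small-area estimators. \emph{Journal of the American Statistical Association},
85:163--171.

\bibitem[Reluga et~al.(2019)]{RLS}
Reluga, K., Lombard\'{\i}a, M.~J., and Sperlich, S. (2019). Simultaneous inference for
linear mixed model parameters with an application to small area estimation.
arXiv:1903.02774.

\bibitem[Stein(1981)]{Stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9:1135--1151.

\end{thebibliography}

\end{document}
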